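# Eliminating Subtours from $k$-Fold Cycle Covers: an Asymptotic $3k/2$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a weighted complete undirected graph we look for a $2k$-regular spanning multigraph that uses each edge at most $k$ times, weighs at least $k$ times the heaviest tour, and has no small components. For fixed $k$, components of size $(3/2-o(1))k$ can be guaranteed in polynomial time. For $k\ge2$, components larger than $3k/2+2$ cannot, unless P = NP. If only prescribed disjoint vertex sets must be connected to the outside, sets of size up to $3k/2$ can be handled and every larger even size is NP-hard. For $k=2$ it is NP-hard to guarantee components with at least five vertices.

## 1 Introduction

In the Symmetric Maximum Traveling Salesman Problem we are given a complete undirected graph $G=(V,E)$ on $n\ge 3$ vertices with nonnegative integer edge weights $w$, and we seek a tour of maximum weight. We denote this weight by $opt$. A maximum weight cycle cover weighs at least $opt$, but its short cycles are expensive to open. Starting from such a cover, Fisher, Nemhauser and Wolsey [10] obtained the ratio $2/3$ and Serdyukov [19] the ratio $3/4$.

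Paluch, Mucha and Madry [16] built their $7/9$-approximation around a $4$-regular multigraph whose components have at least five vertices. Their Theorem 1 gives it weight at least $\frac{35}{18}opt$. Weight $2\,opt$ would yield the ratio $4/5$, and they attribute the loss to the lack of an exact gadget for a square. Dudycz, Marcinkowski, Paluch and Rybicki [8] later reached $4/5$ with different multigraphs.

We ask how large the components of such a multigraph can be made when no weight may be lost, and how the answer depends on the degree.

A **$k$-fold cover** is a loopless $2k$-regular multigraph $H$ on $V$ with at most $k$ copies of each edge of $G$. It is **lossless** if $w(H)\ge k\cdot opt$. It **leaves** a set $S\subset V$ if one of its edges has exactly one end in $S$. A connected lossless cover always exists, namely $k$ copies of an optimal tour. The question is what can be found efficiently.

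**Related work.** For $k=1$ the answer is known. Mömke [14] recently showed that a maximum weight cycle cover without triangles can be computed in polynomial time. Excluding squares as well is NP-hard (Vornberger [21]) and APX-hard (Manthey [13]). In directed graphs, Kaplan, Lewenstein, Shafrir and Sviridenko [12] compute a $2$-regular multigraph of weight at least $2\,opt$ with no two-vertex component, although excluding $2$-cycles from a single cycle cover is NP-hard.

Connected regular multigraphs and factors are studied in [3, 6]. There the benchmark is another object of the same kind. Our benchmark is a tour, which makes the task easier and hardness more difficult to prove. Leaving prescribed disjoint sets, without degree constraints, is the subject of Svensson's Local-Connectivity ATSP [20].

**Our results.** First, some loss in the theorem of [16] is unavoidable, whichever gadget or method is used.

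**Theorem 1.** *There is an $\varepsilon>0$ such that, unless P = NP, no polynomial algorithm computes, for every $G$ with $n\geq5$, a $2$-fold cover of weight at least $(2-\varepsilon)opt$ whose components have at least five vertices.*

Two copies of Mömke's cover form a lossless $2$-fold cover with components of at least four vertices. So in undirected graphs, unlike in directed ones, the second copy gains nothing. Further copies do help. For prescribed disjoint sets, such as the short cycles of a maximum weight cycle cover, we locate the threshold exactly among even sizes.

**Theorem 2.** *Fix $k\ge2$.*

*(a) Given disjoint nonempty proper subsets of $V$ with at most $3k/2$ vertices each, we can compute in polynomial time a lossless $k$-fold cover that leaves all of them.*

*(b) For every even $s>3k/2$ there is an $\varepsilon>0$ such that, unless P = NP, no polynomial algorithm computes, for given disjoint proper subsets of size $s$, a $k$-fold cover of weight at least $(1-\varepsilon)k\cdot opt$ that leaves all of them.*

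Thus disjoint squares can be opened without loss in a $6$-regular multigraph but not in a $4$-regular one. Asymptotically, the same threshold holds when all small sets have to be left at once.

**Theorem 3.** *Fix $k\ge2$.*

*(a) If $n>3k/2$, we can compute in polynomial time a lossless $k$-fold cover whose components have at least $s_k$ vertices, where $s_k=\frac32k-O\!\left(\frac{k\log\log k}{\log k}\right)$ as $k\to\infty$.*

*(b) Unless P = NP, no polynomial algorithm computes, for all sufficiently large $G$, a lossless $k$-fold cover whose components have more than $\frac32k+2$ vertices.*

The constant comes from parity. A tour leaves a set $S$ at two or more of its vertices, so in $k$ tours some vertex of $S$ is an exit at least $2k/|S|$ times. One might expect a fractional value of $1$ to be enough to keep an exit during rounding. However, three edges whose multiplicities have an even sum need four units if all of them are to survive. This leads to the condition $2k/|S|\ge4/3$.

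Theorem 2(a) is proved in Section 2, Theorem 3(a) in Section 3, and the hardness statements in Section 4. We do not improve the approximation ratio for Max TSP. We also leave open the size $\lfloor 3k/2\rfloor+1$ in Theorem 2 when it is odd, and the lower order term in Theorem 3.

## 2 Leaving prescribed sets

### 2.1 Rounding a fractional perfect matching

A **perfect $b$-matching** of a graph $\Gamma$ is a nonnegative integer vector $y$ on its edges with $y(\delta(v))=b(v)$ for every vertex $v$. Here $\delta(W)$ is the set of edges with exactly one end in $W$. If $b\equiv k$, we speak of a perfect $k$-matching. Let $PM(\Gamma)$ be the convex hull of the perfect matchings of $\Gamma$.

**Fact 1** (Edmonds, see [18, Chapter 31]; Padberg and Rao [15]). *For a nonnegative integer vector $b$, the convex hull of the perfect $b$-matchings is given by $y\ge0$, the degree equations, and $y(\delta(W))\ge1$ for all $W$ with $b(W)$ odd. One can optimize and separate over it in polynomial time.*

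The next lemma extends the familiar argument that gives a bridgeless cubic graph a postman tour of $4/3$ times its length (cf. [4]).

**Lemma 1.** *Let $k\ge2$ and $x\in PM(\Gamma)$. Let $F$ be a set of edges with $kx_e\ge4/3$ for all $e\in F$. Then $kx$ is a convex combination of perfect $k$-matchings that are positive on every edge of $F$.*

*Proof.* Put $u=kx-\chi_F\ge0$ and $b(v)=k-\deg_F(v)$, so that $u(\delta(v))=b(v)$. It suffices to show that $u$ is a convex combination of perfect $b$-matchings, since we can then add $\chi_F$ to each of them.

Let $b(W)$ be odd and put $j=|F\cap\delta(W)|$. Then $k|W|+j$ is odd and $u(\delta(W))=kx(\delta(W))-j$. There are three cases.

- If $j\ge3$, then $u(\delta(W))\ge j/3\ge1$.
- If $j\le2$ and $|W|$ is odd, then $x(\delta(W))\ge1$, so $u(\delta(W))\ge k-j$. The number $k-j$ is nonnegative and odd, hence at least $1$.
- If $j\le 2$ and $|W|$ is even, then $j=1$. Let $e$ be the edge of $F$ in the cut. Every perfect matching that contains $e$ contains another edge of the cut. Hence $x(\delta(W))\ge2x_e$ and $u(\delta(W))\ge\frac83-1$.

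The lemma now follows from Fact 1. ∎

### 2.2 Ports and gadgets

A **profile** $z$ gives, for each $v\in V$, a probability distribution $(z_{v,A})_A$ on the two-element subsets $A$ of $V\setminus\{v\}$. The profile $z^T$ of a tour $T$ puts probability $1$ on the two neighbors of $v$ in $T$. For a profile $z$ we write

$$x_v(u)=\sum_{A\ni u}z_{v,A},\qquad p_v(U)=\sum_{A\not\subseteq U}z_{v,A},\qquad w(z)=\frac12\sum_v\sum_{u\ne v}w(vu)\,x_v(u).$$

We also put $x_v(X)=\sum_{u\in X}x_v(u)$ and $\rho_v(U)=\frac{3k}{4}p_v(U)$. Clearly $w(z^T)=w(T)$.

If $2\le|S|<n$, a tour induces on $S$ either one path with two distinct ends or several paths. So the profile of every tour satisfies

$$\sum_{v\in S}p_v(S)\ge2. \tag{1}$$

A **port** at $v$ is a pair $(v,U)$ with $v\in U\subseteq V$. A cover **serves** this port if it has an edge from $v$ to $V\setminus U$. Let $\Pi$ be a set of ports, $m_v$ of which are at $v$. We call $\Pi$ **admissible** for $z$ if $\rho_v(U)\ge m_v$ for every $(v,U)\in\Pi$.

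The following graph is Tutte's reduction from $2$-factors to perfect matchings, with one extra gadget per port. The gadgets play a role similar to that of the vertex copies in [16].

**Definition 1.** The graph $\Gamma_\Pi$ consists of:

- two adjacent nodes $e_u,e_v$ for each edge $e=uv$ of $G$;
- two nodes $v^1,v^2$ for each $v\in V$, both adjacent to $e_v$ for every edge $e$ at $v$;
- two nodes $a_\sigma,b_\sigma$ for each port $\sigma=(v,U)$, with the edges $v^1a_\sigma$, $a_\sigma b_\sigma$, and $b_\sigma e_v$ for every $e=vu$ with $u\notin U$.

We call $v^1a_\sigma$ the **port edge** of $\sigma$.

Given a perfect $k$-matching $y$ of $\Gamma_\Pi$, let $H_y$ contain $k-y(e_ue_v)$ copies of each edge $e=uv$. This number equals the total value of $y$ on the other edges at $e_v$. The total value between $b_\sigma$ and the nodes $e_v$ is $k-y(a_\sigma b_\sigma)=y(v^1a_\sigma)$. Hence the degree of $v$ in $H_y$ is $y(\delta(v^1))+y(\delta(v^2))=2k$. Thus $H_y$ is a $k$-fold cover, and it serves every port on whose port edge $y$ is positive.

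Next we map a profile $z$ to a vector $\varphi(z)$ on the edges of $\Gamma_\Pi$. On $e_ue_v$ its value is $1-\frac12(x_u(v)+x_v(u))$. Every other edge belongs to a single vertex $v$. Its value is the probability that it is chosen in the following experiment, in which $V$ has a fixed order.

1. Draw $A$ with probability $z_{v,A}$. If $m_v>0$, independently draw a uniformly random port $\sigma=(v,U)$ at $v$.
2. If a port was drawn and $A\not\subseteq U$, let $u$ be the first element of $A\setminus U$ and $u'$ the other element of $A$. Choose $v^1a_\sigma$, $b_\sigma(vu)_v$ and $v^2(vu')_v$.
3. Otherwise write $A=\{u,u'\}$ with $u<u'$, and choose $v^1(vu)_v$ and $v^2(vu')_v$.
4. Choose $a_{\sigma'}b_{\sigma'}$ for every port $\sigma'$ at $v$ whose port edge was not chosen.

The map $\varphi$ is affine, and its value on the port edge of $(v,U)$ is $p_v(U)/m_v$. If $z=z^T$, the edges chosen at all vertices, together with the edges $e_ue_v$ for $e\notin T$, always form a perfect matching. Therefore

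$$\varphi(z^T)\in PM(\Gamma_\Pi)\quad\text{for every tour $T$ and every $\Pi$.} \tag{2}$$

**Lemma 2.** *Let $k\ge2$. If $\Pi$ is admissible for $z$ and $\varphi(z)\in PM(\Gamma_\Pi)$, we can compute in polynomial time a $k$-fold cover of weight at least $k\,w(z)$ that serves all ports of $\Pi$.*

*Proof.* By admissibility, $k\varphi(z)\ge4/3$ on all port edges. By Lemma 1, $k\varphi(z)$ is an average of perfect $k$-matchings $y$ that are positive on these edges. The corresponding average of $w(H_y)$ is $k\,w(z)$. Maximizing $w(H_y)$ over all such $y$ is a weighted perfect $b$-matching problem. ∎

The ports will depend on $z$, while the condition $\varphi(z)\in PM(\Gamma_\Pi)$ depends on the ports. Because of (2), this circularity can be resolved by the round-or-cut method of Carr, Fleischer, Leung and Phillips [5].

**Lemma 3.** *Fix $k\ge2$, and let $\mathcal S$ be an explicitly listed family of sets $S$ with $2\le|S|<n$. Suppose that, for every rational profile satisfying (1) for all $S\in\mathcal S$, we can compute in polynomial time an admissible set of ports such that every cover serving them leaves all $S\in\mathcal S$. Then we can compute in polynomial time a lossless $k$-fold cover that leaves all $S\in\mathcal S$.*

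We defer the proof to the Appendix.

**Proof of Theorem 2(a).** Every cover leaves every singleton, so we discard the singletons. For each remaining set $S$, inequality (1) gives a vertex $v\in S$ with $p_v(S)\ge2/|S|$, and hence $\rho_v(S)\ge1$. We take the port $(v,S)$. The sets are disjoint, so no vertex gets two ports and the ports are admissible. Lemma 3 applies. ∎

## 3 Eliminating small components

The sum of a lossless $k_1$-fold cover and a lossless $k_2$-fold cover is a lossless $(k_1+k_2)$-fold cover. For example, let $n\ge5$. A maximum weight cycle cover, plus a lossless $3$-fold cover that leaves its triangles and squares, is a lossless $4$-fold cover with components of at least five vertices. We do not know whether $k=3$ suffices for this.

For large $k$ we first spend a small share of the degree on making the components moderately large.

**Lemma 4.** *For fixed $j\ge0$ and $n\ge3\cdot2^j$, we can compute in polynomial time a lossless $(4\cdot2^j-3)$-fold cover whose components have at least $3\cdot2^j$ vertices.*

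*Proof.* For $j=0$ take a maximum weight cycle cover. To pass from $j$ to $j+1$, apply Theorem 2(a) with $k=4\cdot2^j$ to the components with fewer than $3\cdot2^{j+1}$ vertices, and add the resulting cover. Each of these components is joined to another component, so it ends up in one with at least $3\cdot2^{j+1}$ vertices. ∎

From now on, a small component can only be a union of a few old ones. These unions overlap, and a vertex may lie in unboundedly many of them. We show that a bounded number of ports per old component handles them all.

**Lemma 5.** *Fix $k\ge2$ and an integer $q\ge1$, and put $M=(6q^2)^q$. Let $V$ be partitioned into sets called clusters. We can compute in polynomial time a lossless $k$-fold cover that leaves every union $S\ne V$ of at most $q$ clusters with*

$$2\le|S|\le\Bigl(1-\frac1q\Bigr)\frac{3k}2-qM^2 .$$

*Proof.* There are $O(n^q)$ such sets. Let $z$ be a profile that satisfies (1) for all of them. We construct the ports required by Lemma 3.

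*Zones.* Fix a cluster $K$ and put $f(X)=\sum_{v\in K}x_v(X)$ for $X\subseteq V\setminus K$. List the other clusters as $K_1,K_2,\dots$ in nonincreasing order of $f$. Let $B=3q^2$. We group these clusters into at most $2B$ **parts**. Each of $K_1,\dots,K_B$ is a part by itself. The clusters $K_i$ with $i>B$ are grouped by $i \bmod B$ into **tail parts**.

A **zone** of $K$ is the union of $K$ and at most $q-1$ parts. There are at most $(2B)^q=M$ zones. A zone $U$ is **rich** if

$$\sum_{v\in K:\ \rho_v(U)\ge1}\rho_v(U)\ge M^2 .$$

*Ports.* Each rich zone $U$ of $K$ gets one port $(v,U)$ with $v\in K$. We first treat the rich zones that have a vertex with $\rho_v(U)\ge M$, and put the port at such a vertex. Every other rich zone has more than $M$ vertices with $\rho_v(U)\ge1$. We treat these zones one by one, each time choosing such a vertex that has no port yet.

A vertex used in the first round has at most $M$ ports, and a vertex used in the second round has exactly one. So the ports are admissible.

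*Every set is left.* Let $S$ be as in the lemma and let $K\subseteq S$ be a cluster. Let $U_K\supseteq S$ be the zone formed by $K$ and the parts that meet $S$.

Consider a tail part $Q$. With each cluster $K_i$ of $Q$ associate the clusters $K_{i-B+1},\dots,K_i$. These groups are disjoint. Each contains at least $B-q+1\ge2q^2$ clusters that lie outside $S$, and each of those has $f$-value at least $f(K_i)$. Hence $f(Q)\le f(V\setminus S)/(2q^2)$. The set $U_K\setminus S$ lies within fewer than $q$ tail parts, and $x_v(V\setminus S)\le 2p_v(S)$. So

$$f(U_K\setminus S)\le\frac{f(V\setminus S)}{2q}\le\frac1q\sum_{v\in K}p_v(S).$$

A pair contained in $U_K$ but not in $S$ meets $U_K\setminus S$. Thus $p_v(U_K)\ge p_v(S)-x_v(U_K\setminus S)$. Summing over the vertices of all clusters in $S$ and using (1), we get

$$\sum_{K\subseteq S}\ \sum_{v\in K}\rho_v(U_K)\ge\Bigl(1-\frac1q\Bigr)\frac{3k}2\ge|S|+qM^2 .$$

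The terms smaller than $1$ add up to at most $|S|$. Therefore $U_K$ is rich for one of the at most $q$ clusters $K\subseteq S$. A cover that serves the port of this zone leaves $S$. ∎

**Proof of Theorem 3(a).** Let $q=\lfloor\ln k/(5\ln\ln k)\rfloor$. We may assume that $k$ is large, and in particular that $q\ge6$. For the finitely many other $k$ we use $k$ copies of a maximum weight cycle cover.

Choose $j$ with $k/(2q)\le2^j<k/q$. Lemma 4 gives a lossless $k_1$-fold cover $H_1$ with $k_1<4k/q$, whose components have at least $3k/(2q)$ vertices. Apply Lemma 5 with $k_2=k-k_1$ and with these components as clusters, and call the result $H_2$. Put

$$s_k=\Bigl(1-\frac1q\Bigr)\frac{3k_2}2-qM^2 .$$

A component of $H_1+H_2$ with at most $s_k\le 3k/2$ vertices would be a proper subset of $V$ and a union of at most $q$ clusters. But $H_2$ leaves every such set. So all components have more than $s_k$ vertices.

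Finally, $M^2=(6q^2)^{2q}\le(\ln k)^{4q}\le k^{4/5}$. Hence $s_k\ge(1-5/q)\frac{3k}2-qk^{4/5}$, which is the claimed bound. ∎

## 4 Hardness

All our hardness statements follow from one reduction.

**Theorem 4.** *Let $k\ge1$ and $r\ge2$ be integers with $4r>3k$. There is an $\varepsilon>0$ for which the following is NP-hard. Given $G$ with weights in $\{0,1,2\}$ and disjoint proper subsets of $V$ of size $2r$, distinguish between the cases:*

*(i) $opt=\frac32n$;*

*(ii) every $k$-fold cover that leaves all the sets weighs less than $(1-\varepsilon)k\cdot\frac32n$.*

An algorithm that leaves the sets and attains weight $(1-\varepsilon)k\cdot opt$ would tell the two cases apart. This gives Theorem 2(b). A cover whose components have more than $2r$ vertices leaves every set of size $2r$. So $k=r=2$ gives Theorem 1, and $r=\lfloor3k/4\rfloor+1$ gives Theorem 3(b).

We reduce from Label Cover.

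**Fact 2** ([1, 17]; for the bounded degree form see [9]). *For every $\gamma>0$ there are constants $L,R,\Delta$ for which the following is NP-hard. We are given a bipartite graph $(\mathcal A\cup\mathcal B,\mathcal E)$ with degrees between $1$ and $\Delta$, and a map $\pi_{\alpha\beta}:[L]\to[R]$ for each edge $\alpha\beta$. A labeling $\ell$, with values in $[L]$ on $\mathcal A$ and in $[R]$ on $\mathcal B$, satisfies $\alpha\beta$ if $\pi_{\alpha\beta}(\ell(\alpha))=\ell(\beta)$. Decide whether some labeling satisfies all edges, or every labeling satisfies at most a $\gamma$ fraction of them.*

As in long code reductions for hypergraph vertex cover [7] and for promise versions of satisfiability [2], we use variables indexed by sets of labels, and clauses for sets that cover all labels. What is specific to our problem is a matching gadget that turns the values of these variables into a probability distribution on the labels.

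### 4.1 Triples

A **triple** $\tau=(P_1,P_2,P_3)$ consists of three disjoint, possibly empty, sets of labels. We write $\bigcup\tau=P_1\cup P_2\cup P_3$. Its three **sides** are $P_2\cup P_3$, $P_1\cup P_3$ and $P_1\cup P_2$. Each label lies in zero or two sides.

Let $\mathcal F$ be a family of sets of labels, whose members we call **dead**. Let $h_{\mathcal F}(\tau)$ be half the number of sides of $\tau$ that are not dead, rounded up. Equal sides are counted separately. Let $\mathcal M(\mathcal F)$ be the set of probability distributions $\mu$ on the labels with

$$k\,\mu\bigl(\textstyle\bigcup\tau\bigr)\ge h_{\mathcal F}(\tau)\quad\text{for every triple }\tau .$$

This set is convex and compact. Put $\theta=\frac1{15k}-\frac1{15k+1}$. The next lemma is the only place where we use $4r>3k$.

**Lemma 6.** *If some $\mu\in\mathcal M(\mathcal F)$ gives every label probability at most $\theta$, then $r$ dead sets, not necessarily distinct, cover all labels.*

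*Proof.* Divide the labels into blocks greedily, closing a block as soon as its measure reaches $1/(15k+1)$. Labels of measure zero may be put into any block. This gives at most $15k+1$ blocks, each of measure less than $1/(15k)$. Since $4r\ge3k+1$, we have $15k+1\le20r-4$. Add empty blocks until there are exactly $20r-4$. We make two observations.

(A) A union $P$ of at most $15$ blocks is dead. Indeed, $k\mu(P)<1$, so $h_{\mathcal F}(P,\emptyset,\emptyset)=0$.

(B) If $\bigcup\tau$ is a union of at most $30$ blocks, then some side of $\tau$ is dead. Indeed, $k\mu(\bigcup\tau)<2$, so $h_{\mathcal F}(\tau)\le1$.

Apply (B) to three disjoint groups of $10$ blocks, and remove the $20$ blocks of a dead side. Do this $r-2$ times. It remains to cover the last $36$ blocks by two dead sets.

Split them into two halves of $18$ blocks. If both halves are dead, we are done. Otherwise split a half that is not dead into $P_1$ and $P_2$, with $9$ blocks each. Split the other half into $P_3$ with $12$ blocks and $Q$ with $6$ blocks. By (B), one of $P_1\cup P_3$ and $P_2\cup P_3$ is dead, say the first. The remaining set $P_2\cup Q$ consists of $15$ blocks and is dead by (A). ∎

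### 4.2 The gadget

We consider graphs in which some edges are **marked** with subsets of $[L]$. For a perfect $k$-matching $y$ of such a graph, let $\mathcal F_y$ be the family of sets that mark at least one edge $e$ with $y_e=0$.

**Lemma 7.** *There is a marked graph $D$, depending only on $k$ and $L$, such that:*

*(a) for every $\ell\in[L]$, some perfect matching $M_\ell$ of $D$ contains all marked edges whose mark contains $\ell$;*

*(b) some perfect matching of $D$ contains no marked edge;*

*(c) $\mathcal M(\mathcal F_y)\ne\emptyset$ for every perfect $k$-matching $y$ of $D$.*

*Proof.* Let $\tau_1,\dots,\tau_m$ be a list of triples, and let $t$ be the largest number of the sets $\bigcup\tau_j$ that contain one label. The **test** of this list is the following graph.

It has a clique on $2t$ vertices, called the hub. For each $j$ it has a copy of $K_4$ with three distinguished vertices $c_1,c_2,c_3$. From each $c_i$ there is a path $c_i\,c_i'\,c_i''$ through two new vertices, and $c_i''$ is adjacent to the whole hub. The edge $c_ic_i'$ is marked with the $i$-th side of $\tau_j$.

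Given $\ell$, take the marked edges whose mark contains $\ell$. There are zero or two of them at each $K_4$, and at most $2t$ in all. If $c_ic_i'$ is taken, match $c_i''$ to a free hub vertex. Otherwise match $c_i''$ to $c_i'$. An even number of vertices remains in each $K_4$ and in the hub, so this extends to a perfect matching. The same works if no marked edge is taken. So every test satisfies (a) and (b).

Now let $y$ be a perfect $k$-matching of a test. The value $y(c_ic_i')$ equals the total value between $c_i''$ and the hub. So the values on all marked edges sum to at most $2tk$. The three marked edges at a $K_4$ form the cut around four vertices, so their values have an even sum. If $\mathcal F\supseteq\mathcal F_y$, an edge whose mark is not in $\mathcal F$ has value at least $1$, and this even sum is at least $2h_{\mathcal F}(\tau_j)$. Hence

$$\sum_{j}h_{\mathcal F}(\tau_j)\le kt\qquad\text{for every }\mathcal F\supseteq\mathcal F_y. \tag{3}$$

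Suppose that $\mathcal M(\mathcal F)=\emptyset$. Then for every $\mu$ some triple has $h_{\mathcal F}(\tau)-k\mu(\bigcup\tau)>0$. By the minimax theorem there is a rational distribution $\lambda$ on triples such that

$$\sum_\tau\lambda_\tau h_{\mathcal F}(\tau)>k\sum_{\tau:\ \ell\in\bigcup\tau}\lambda_\tau\qquad\text{for every label }\ell .$$

Clearing denominators gives a list with $\sum_jh_{\mathcal F}(\tau_j)>kt$.

Let $D$ be the disjoint union of the tests of these lists, one for each family $\mathcal F$ with $\mathcal M(\mathcal F)=\emptyset$. (The empty family is one of them.) Then $D$ satisfies (a) and (b). If a perfect $k$-matching $y$ of $D$ had $\mathcal M(\mathcal F_y)=\emptyset$, its restriction to the test built for $\mathcal F_y$ would violate (3). ∎

### 4.3 The reduction

**Proof of Theorem 4.** Take an instance from Fact 2 with $\gamma=\theta^2/2$, and a copy $D_\alpha$ of $D$ for each $\alpha\in\mathcal A$.

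A **clause** of $\beta\in\mathcal B$ is a sequence $(e_1,Q_1),\dots,(e_r,Q_r)$, with repetitions allowed, such that:

- $Q_1\cup\dots\cup Q_r=[R]$;
- each $e_i$ is a marked edge of $D_\alpha$ for some neighbor $\alpha$ of $\beta$, which may depend on $i$, and its mark is $\pi_{\alpha\beta}^{-1}(Q_i)$.

We use all clauses of all $\beta$, and build $G$ in four steps.

1. If a marked edge $e$ has $N$ occurrences in clauses, replace it by a path with $4N+2$ inner vertices. Divide the inner vertices into $2N+1$ consecutive pairs. Assign the pairs numbered $2,4,\dots,2N$ to the occurrences of $e$. Call the subdivided copies $D_\alpha'$.
2. For a clause with assigned pairs $a_1b_1,\dots,a_rb_r$, add the **forced** edges $b_1a_2,\ b_2a_3,\dots,b_ra_1$. These $2r$ vertices form a **clause set**. The clause sets are the sets of the theorem.
3. Join every vertex outside the clause sets by a forced edge to a new vertex, its **twin**.
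4. Give weight $2$ to forced edges, weight $1$ to edges of the graphs $D'_\alpha$ and to all edges between twins, and weight $0$ to all other pairs.

Since $k,r,L,R,\Delta$ are constants, the construction is polynomial and $n=O(|\mathcal E|)$.

In a perfect $k$-matching of $D'_\alpha$, the values along the path that replaces $e$ alternate as $y_e,\ k-y_e,\dots,y_e$, with $k-y_e$ on the pairs. So the perfect $k$-matchings of $D_\alpha'$ correspond to those of $D_\alpha$. The same holds for perfect matchings.

The forced edges form a perfect matching of $G$, and a $k$-fold cover $H$ has $kn$ edges. Therefore

$$w(H)=\tfrac32kn-d(H),$$

where $d(H)$ is the number of edges of $H$ of weight $0$, plus the sum of $k-H(e)$ over the forced edges $e$. Here $H(e)$ is the multiplicity of $e$. In particular, no cycle cover weighs more than $\frac32n$.

*Completeness.* Let $\ell$ satisfy all edges. Take the forced edges, and in each $D'_\alpha$ take the matching that corresponds to $M_{\ell(\alpha)}$. In the resulting graph the twins have degree $1$ and all other vertices have degree $2$.

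We claim that it has no cycle. A cycle contains the forced edge of each of its vertices, so all its vertices lie in clause sets. Each assigned pair is flanked by unassigned pairs, so the cycle stays inside one clause set. It must then contain all of $a_1b_1,\dots,a_rb_r$. Let the clause belong to $\beta$. Some $Q_i$ contains $\ell(\beta)$. If $e_i$ lies in $D_\alpha$, its mark contains $\ell(\alpha)$, so $e_i\in M_{\ell(\alpha)}$. Then $a_ib_i$ is not taken, a contradiction.

So we have disjoint paths that cover $V$ and end at twins. Edges between twins join them into a tour of weight $\frac32n$. This is case (i).

*Soundness.* Suppose that case (ii) fails. Then some $k$-fold cover $H$ leaves all clause sets and has $d(H)\le\frac32\varepsilon kn$. We construct a labeling that satisfies more than a $\gamma$ fraction of $\mathcal E$.

Call a vertex **spoiled** if it is incident to an edge of $H$ of weight $0$, or if its forced edge has multiplicity less than $k$. At most $2d(H)$ vertices are spoiled. Call $\alpha$ **clean** if $D'_\alpha$ has no spoiled vertex, and call $\beta$ clean if all its neighbors are. At most $2d(H)\Delta^2$ edges of $\mathcal E$ have an unclean end in $\mathcal B$. For a sufficiently small constant $\varepsilon$, this is at most half of $\mathcal E$.

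For clean $\alpha$, the cover $H$ induces a perfect $k$-matching of $D'_\alpha$, and hence a perfect $k$-matching $y$ of $D_\alpha$. Put $\mathcal F_\alpha=\mathcal F_y$, and use Lemma 7 to choose $\mu_\alpha\in\mathcal M(\mathcal F_\alpha)$. For clean $\beta$ put

$$\mathcal F_\beta=\{Q\subseteq[R]:\ \pi_{\alpha\beta}^{-1}(Q)\in\mathcal F_\alpha\text{ for some neighbor }\alpha\text{ of }\beta\}.$$

No $r$ members of $\mathcal F_\beta$ cover $[R]$. Otherwise there would be a clause whose edges $e_i$ all have value $0$. All its pairs and forced edges would have multiplicity $k$, and $H$ would not leave its clause set. By Lemma 6, every distribution in $\mathcal M(\mathcal F_\beta)$ therefore gives some label probability greater than $\theta$.

Let $\alpha$ be a neighbor of $\beta$, and let $\mu_{\alpha\beta}$ be the image of $\mu_\alpha$ under $\pi_{\alpha\beta}$. The preimage of a triple $\tau$ in $[R]$ is a triple $\tau'$ in $[L]$. If a side of $\tau$ is not in $\mathcal F_\beta$, the corresponding side of $\tau'$ is not in $\mathcal F_\alpha$. So

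$$h_{\mathcal F_\beta}(\tau)\le h_{\mathcal F_\alpha}(\tau')\le k\mu_\alpha\bigl(\textstyle\bigcup\tau'\bigr)=k\mu_{\alpha\beta}\bigl(\textstyle\bigcup\tau\bigr),$$

which means that $\mu_{\alpha\beta}\in\mathcal M(\mathcal F_\beta)$.

Let $\nu_\beta$ be the point of least Euclidean norm in the nonempty convex set $\mathcal M(\mathcal F_\beta)$. By minimality, $\langle\mu_{\alpha\beta}-\nu_\beta,\nu_\beta\rangle\ge0$. Hence

$$\langle\mu_{\alpha\beta},\nu_\beta\rangle\ge\|\nu_\beta\|^2>\theta^2 .$$

Label each clean $\alpha$ according to $\mu_\alpha$ and each clean $\beta$ according to $\nu_\beta$, independently. Label the other vertices arbitrarily. An edge $\alpha\beta$ with clean $\beta$ is satisfied with probability $\langle\mu_{\alpha\beta},\nu_\beta\rangle>\theta^2$. So some labeling satisfies more than a $\theta^2/2=\gamma$ fraction of the edges. ∎

The reduction also settles a point left open in [16]. There, a cycle of a maximum weight cycle cover $C$ is called *bad* if each of its edges carries more than $2/9$ of its weight. A cycle cover is called *good* if none of its cycles has all its vertices on one bad cycle.

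**Corollary 1.** *Given $G$ and a maximum weight cycle cover $C$, it is NP-hard to compute a good cycle cover of maximum weight.*

*Proof.* Use the reduction with $k=1$ and $r=2$. Take the forced edges and the matchings from Lemma 7(b), and join the resulting paths through their twins. This gives a cycle cover $C$ of the maximum weight $\frac32n$, in which every clause set is a square.

Add $4$ to all weights, which adds $4n$ to every cycle cover. The clause squares now have edge weights $5,6,5,6$, so they are bad. Every tour is good, and every good cycle cover leaves all clause sets. So the maximum weight of a good cycle cover distinguishes (i) from (ii). ∎

## Appendix

**Proof of Lemma 3.** For an integer $\lambda$, let $P_\lambda$ be the convex hull of the profiles of the tours of weight at least $\lambda$. Its vertices are $0/1$ vectors. Given a rational point $z$, we run the following procedure.

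1. Check that $z$ is a profile, that $w(z)\ge\lambda$, and that (1) holds for all $S\in\mathcal S$. If not, return a violated inequality.
2. Compute the admissible set $\Pi$, and use Fact 1 to test whether $\varphi(z)\in PM(\Gamma_\Pi)$. If not, compose a violated inequality with $\varphi$ and return it.
3. If both checks pass, declare *success*. Lemma 2 then gives a $k$-fold cover of weight at least $k\lambda$ that leaves all $S\in\mathcal S$.

Every returned inequality is violated by $z$ and valid for $P_\lambda$. In step 2, validity follows from (2), because $\varphi$ is affine. Admissibility gives $m_v\le3k/4$, so the inequalities have polynomial encoding length, independently of $z$.

Given a separation oracle for a rational polyhedron of known bounded facet complexity, the ellipsoid method finds a point of the polyhedron or proves it empty in oracle-polynomial time [11, Theorem 6.4.1]. We run it on $P_\lambda$ with our procedure as the oracle, and stop at the first success. Until then all answers are correct separation answers. If the method ends with a point of $P_\lambda$, we apply the procedure to that point, and it succeeds. So in polynomial time we either succeed or learn that $P_\lambda=\emptyset$, that is, $\lambda>opt$.

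We succeed for $\lambda=0$ and fail for $\lambda=n\max_e w(e)+1$. Binary search finds an integer $\lambda$ with success at $\lambda$ and failure at $\lambda+1$. Then $\lambda\ge opt$, so the cover found for $\lambda$ is lossless. ∎
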